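\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avg}{\operatorname{avg}}

\title{How Far Are Concave Threshold Models from Live-Edge Models?\\ Exponential and Linear Gaps in the Trace Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many scalable methods for estimating and maximizing information spread rely on live-edge models, in which a node is activated when a random graph connects a seed to it. The General Linear Threshold (GLT) model is known not to be a subclass of the Triggering model, the standard live-edge class, but this says little about the size of the difference. We measure it by the best multiplicative approximation of the influence function over all seed sets, for GLT models with concave threshold cdfs whose traces last at most $T$ steps. If live edges must be edges of the network, the worst-case factor is $e^{\Theta(T)}$. In particular, we construct acyclic networks on $n$ nodes where the factor is at least $n^{c}$, for a small absolute constant $c>0$, even if the live edges are arbitrarily dependent. If live edges may join any two nodes, the worst-case factor falls to between $1+T/2$ and $1+T$. This upper bound holds on all directed graphs, and the lower bound holds against all coverage functions.
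\end{abstract}

\section{Introduction}

The spread of information through a network is usually modeled in one of two ways. In a threshold model, a node activates once the influence of its active parents is large enough. In a live-edge model, a random set of edges is drawn at the start, and information travels along every path they form. \citet{KKT} showed that the Linear Threshold (LT) and Independent Cascade (IC) models have both descriptions, and introduced the Triggering model as a common live-edge generalization. Live edges make reverse sampling possible \citep{Borgs}. They also make every simulated copy of the influence function submodular, which direct simulation of thresholds does not \citep[see][]{Spaeh}.

\citet{KLZ} proposed another generalization, the General Linear Threshold (GLT) model, in which each node has its own threshold distribution. They proved that concave threshold cdfs give a submodular influence function (their Theorem 5.2), and used a four-node example to show that the GLT model is not a subclass of the Triggering model (their Proposition 3.3). It remains possible, given these results, that some Triggering model always predicts the spread to within a small factor. In this paper, we determine how far their separation can be strengthened for concave cdfs, as a function of the trace length $T$.

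The answer depends on where live edges are allowed. On the original graph, the worst-case factor is exponential in $T$, and it can be polynomial in the number of nodes (Theorem \ref{thm:same}). This holds for a fixed smooth threshold distribution and bounded in-degrees. If live edges may also be shortcuts, the factor is at most $T+1$ (Theorem \ref{thm:upper}), and no coverage function improves on this by more than a factor of two in the worst case (Theorem \ref{thm:lower}).

Most earlier work concerns exact representation. \citet{Salek} characterized the threshold models that are Triggering models. \citet{CTZ} represented every threshold model by random hyperedges, and \citet{Chen} used triggering sets with signed weights. \citet{Bilmes} showed that nesting concave functions produces set functions that no single layer can express. The closest quantitative result is due to \citet{Devanur}: budget-additive functions are approximated by coverage functions within $e/(e-1)$, and this is optimal. It corresponds to $T=1$, and applying it node by node gives only the upper bound $(e/(e-1))^T$. The same authors derive from \citet{Balcan} and \citet{Sketch} a polynomial gap between coverage functions and arbitrary monotone submodular functions. That argument does not apply to responses that depend only on a weighted sum of active parents.

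Section \ref{sec:frame} sets up the comparison. Section \ref{sec:same} treats live edges on the original graph, and Section \ref{sec:any} treats live edges on an arbitrary graph. Longer proofs are in the Appendix.

\section{A framework for comparing diffusion models}\label{sec:frame}

Let $G=(V,E)$ be a simple directed graph on $n$ nodes with edge weights $b_{u,v}\ge0$. Let $P(v)$ be the set of parents of $v$, and write $B_v(A)=\sum_{u\in A\cap P(v)}b_{u,v}$. All logarithms are natural.

\begin{definition}[GLT model]
Each node has an independent threshold $U_v$ with cdf $F_v$, where $F_v(0)=0$. Starting from the seed set $A_0=D_0=S$, let
$$D_t=\{v\notin A_{t-1}: B_v(A_{t-1})\ge U_v\},\qquad A_t=A_{t-1}\cup D_t .$$
We write $\sigma_T(S)=\E|A_T|$ and call $\sigma=\sigma_n$ the \emph{influence function}. The model is \emph{concave} if every $F_v$ is concave on $[0,\infty)$. It has \emph{trace length at most $T$} if $\sigma_T=\sigma$.
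\end{definition}

For example, the trace length is at most $T$ if $G$ is acyclic of depth $T$. \citet{KLZ} also require that the total weight into $v$ not exceed the upper endpoint of the support of $F_v$. This holds automatically for the following family.

\begin{example}[Smooth thresholds]\label{ex:smooth}
For an integer $p\ge1$, let $F_p$ have density $\exp\{-(\Gamma(1+1/p)x)^p\}$ on $[0,\infty)$. The density is smooth, positive, decreasing and log-concave. The case $p=1$ is the IC model and $p=2$ is half-normal. We have
$$F_p(1)\min(x,1)\le F_p(x)\le\min(x,1),$$
and $F_p(1)\to1$ as $p\to\infty$.
\end{example}

\begin{definition}[Live-edge model]
A live-edge model is a random directed graph $L$ on $V$. Its influence function is $\tau(S)=\E|R_L(S)|$, where $R_L(S)\supseteq S$ is the set reachable from $S$. It is a model \emph{on $G$} if $L\subseteq E$ almost surely. It is a \emph{Triggering model} if the incoming edge sets of different nodes are independent.
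\end{definition}

Every such $\tau$ is a \emph{coverage function}: $\tau(S)=\omega\{\Theta\subseteq V:\Theta\cap S\ne\emptyset\}$ for a finite measure $\omega$. Indeed, take for $\omega$ the sum over $v$ of the laws of the set of nodes that reach $v$. This remains true if auxiliary nodes and nonnegative node weights are added.

\begin{definition}[Distortion]
The distortion of $\tau$ is the least $K\in[1,\infty]$ such that, for some $\alpha>0$, we have $\sigma(S)/K\le\alpha\tau(S)\le\sigma(S)$ for all $S\subseteq V$.
\end{definition}

Both upper bounds start from the same reduction. By Khintchine's theorem \citep[Section V.9]{Feller}, a concave cdf on $[0,\infty)$ with $F_v(0)=0$ can be written as $F_v(x)=\E\min(x/C_v,1)$ for a positive random variable $C_v$. Conditionally on independent draws of the $C_v$, and after dividing $b_{u,v}$ by $C_v$, every node has cdf $\min(x,1)$. We call this a \emph{capped} model. It differs from the LT model because the weights into a node may sum to more than one.

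Fix a target node $o$ and a horizon $T$, and let $g(S)=\Prob(o\in A_T)$. Let $g_Z(S)$ be the same probability after deleting the nodes of $Z$, with $g_Z=0$ if $o\in Z$. The next lemma is a version of the antisense coupling of \citet{MR}. It is proved in Section \ref{app:frame} of the Appendix.

\begin{lemma}\label{lem:lineage}
In a capped model seeded at $S$, one can randomly assign to each node of $D_t$, $t\ge1$, a predecessor in $D_{t-1}$, so that the following holds. Call the chain of predecessors from an active node back to a seed, endpoints included, its \emph{lineage}. Then for every fixed $Z\subseteq V$,
\begin{equation}\label{eq:lineage}
\Prob(o\in A_T\text{ and its lineage avoids }Z)\le g_Z(S\setminus Z).
\end{equation}
Consequently, for disjoint $Z,W\subseteq V$,
\begin{equation}\label{eq:split}
g(Z\cup W)\le g(Z)+g_Z(W).
\end{equation}
\end{lemma}

\section{Live-edge approximation on the original graph}\label{sec:same}

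We begin with the baseline obtained by using the approximation of \citet{Devanur} at every node.

\begin{proposition}\label{prop:local}
For every concave GLT model there is a Triggering model on $G$ with
$$(1-1/e)^T\sigma_T(S)\le\tau(S)\le\sigma(S)\qquad\text{for all $S$ and $T$.}$$
\end{proposition}

\begin{proof}
Condition on the $C_v$ and rescale. Make each edge live independently with probability $1-e^{-b_{u,v}}$. This is an IC model, that is, a GLT model with cdf $1-e^{-x}$. With $\theta=1-1/e$, we have
$$\theta\min(x,1)\le1-e^{-x}\le\min(x,1).$$
Activation probabilities are monotone in the response functions, which gives $\tau\le\sigma$. The response $\theta\min(x,1)$ amounts to keeping each non-seed node of the capped model independently with probability $\theta$. The lineage of a node in $A_T$ has at most $T$ non-seed nodes. By \eqref{eq:lineage}, $o$ is therefore reached with probability at least $\theta^Tg(S)$. Sum over $o$ and average over the $C_v$, which preserves independence across nodes.
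\end{proof}

One might hope to remove the exponential loss by letting errors at different nodes cancel, or by making live edges dependent. Our first main result rules out both.

\begin{theorem}\label{thm:same}
There are absolute constants $c,\zeta,M>0$ such that, for every sufficiently large $T$, there is an acyclic graph $G$ of depth at most $T$, with in-degrees at most $M$ and weights in $\{1/2,1\}$, that has the following property. If all nodes have a cdf $F$ satisfying
\begin{equation}\label{eq:near}
(1-\zeta)\min(x,1)\le F(x)\le\min(x,1),
\end{equation}
then every live-edge model on $G$ has distortion at least $\max\{e^{cT},n^c\}$.
\end{theorem}

Condition \eqref{eq:near} holds for the concave cdf $F_p$ with a fixed $p$ that does not depend on $T$.

The graph is built from one gadget. Its inputs $\mathcal X$ are the subsets of $[M]=\{1,\dots,M\}$ of size one or two, and its outputs are $\mathcal Y=[M]\cup\{*\}$. There is an edge $x\to j$ of weight 1 whenever $j\in x$, and an edge $j\to*$ of weight $1/2$ for each $j\in[M]$.

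We connect copies of the gadget as in a butterfly network. The graph $G_m$ has disjoint layers $V_\ell=\mathcal Y^\ell\times\mathcal X^{m-\ell}$, for $\ell=0,\dots,m$. For each $\ell\in[m]$ and each \emph{context} $\kappa=(y_{<\ell},x_{>\ell})$, place a copy of the gadget with inputs $(y_{<\ell},x,x_{>\ell})\in V_{\ell-1}$ and outputs $(y_{<\ell},y,x_{>\ell})\in V_\ell$. Finally, give each node of $V_m$ its own $N=4^m$ children, joined by edges of weight 1. These \emph{sinks} are indexed by $\mathcal Y^m\times[N]$. The depth of $G_m$ is $2m+1$.

The idea is visible in a single capped gadget. When all singletons are seeded, most of the spread comes from the outputs $j$, so the edges $\{j\}\to j$ must usually be live. A seeded pair activates $*$ with certainty, so the edges $j\to*$ must usually be live too. But then one singleton reaches about 2 outputs, when it should reach $3/2$ on average. The proof in Section \ref{app:same} of the Appendix shows that this error compounds over the layers, however the different copies are treated.

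\section{Live-edge approximation on an arbitrary graph}\label{sec:any}

\subsection{An upper bound linear in the trace length}

The exponential gap disappears once shortcuts are allowed.

\begin{theorem}\label{thm:upper}
For every concave GLT model on any directed graph, there is a live-edge model on the same node set such that
$$\frac{\sigma_T(S)}{T+1}\le\tau(S)\le\sigma(S)\qquad\text{for all $S$ and $T$.}$$
\end{theorem}

The model does not depend on $T$. Thus, even without a bound on the trace length, it is accurate within $2(T+1)$ for every seed set that achieves half of its spread in $T$ steps.

The construction uses a hyperedge representation in the sense of \citet{CTZ}. What matters here is that the hyperedges are independent. Their intensities are those of a Poisson loop ensemble \citep{LeJan}.

\begin{proof}
It suffices to treat a capped model and then average over the $C_v$.

\emph{Construction.} For each node $v$, each $k\ge1$ and each tuple $(u_1,\dots,u_k)\in P(v)^k$, repetitions allowed, mark the tuple independently with probability
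$$1-\exp(-b_{u_1,v}\cdots b_{u_k,v}/k).$$
In the \emph{marked diffusion}, $v$ activates one step after all entries of one of its marked tuples are active. The probability that $v$ has no marked tuple inside $A$ is
$$\exp\Bigl(-\sum_{k\ge1}B_v(A)^k/k\Bigr)=1-\min\{B_v(A),1\}.$$
These events are decreasing in $A$ and independent across nodes. A given trace tests each node only along an increasing chain of sets, so it has the same probability as in the capped model.

Let $L$ contain $(u,v)$, for $u\ne v$, if the marked diffusion from $\{u\}$ activates $v$. If so, it also activates everything that $\{v\}$ activates. Hence $R_L(S)$ is the union of the marked diffusions from the individual seeds. This union is contained in the marked diffusion from $S$, which gives $\tau\le\sigma$.

\emph{Exploration.} Go through the seeds in a fixed order. If the current seed has not been found yet, run the marked diffusion from it to completion, in the graph with all previously found nodes deleted. List the nonempty newly activated sets of these runs consecutively as $W_1,W_2,\dots$, including the singleton that starts each run, and pad the list with empty sets. Put $Z_k=W_1\cup\dots\cup W_k$. Then
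$$S\subseteq Z_n\subseteq R_L(S).$$

Let $\mathcal H_k$ be the history up to the moment $W_k$ is determined. By then, only marks of tuples contained in $Z_{k-1}$ have been read. Given $\mathcal H_k$, the tuples disjoint from $Z_{k-1}$ therefore have their original law. The marked diffusion from $W_k$ in $G-Z_{k-1}$ uses only these tuples, so it reaches $o$ within $T$ steps with conditional probability $g_{Z_{k-1}}(W_k)$. By induction on $t$, everything it activates within $t$ steps is also activated by the ongoing run, and lies in $W_k\cup\dots\cup W_{k+t}$. Together with \eqref{eq:split}, this gives
$$g(Z_k)-g(Z_{k-1})\le g_{Z_{k-1}}(W_k)\le\Prob(o\in W_k\cup\dots\cup W_{k+T}\mid\mathcal H_k).$$
Take expectations and sum over $k$. Each node lies in at most $T+1$ of these unions, so
$$g(S)\le\E g(Z_n)\le(T+1)\Prob(o\in Z_n)\le(T+1)\Prob(o\in R_L(S)).$$
Summing over $o$ completes the proof.
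\end{proof}

\subsection{Lower bounds for all coverage functions}

Let $q_0=1$ and $q_{t+1}=1-e^{-q_t}$. This is the probability that a critical Poisson branching process survives for the given number of generations. Since $1/(1-e^{-x})\ge1/x+1/2$, we have $1/q_T\ge1+T/2$. We write $F^{\circ T}$ for the $T$-fold iterate of $F$.

\begin{theorem}\label{thm:lower}
Let $F$ be a concave cdf on $[0,\infty)$ with $F(x)\le x$, let $T\ge1$, and let $\eta>0$. There is a GLT model on an acyclic graph of depth $T$, with cdf $F$ at every node, for which every coverage function has distortion at least
$$F^{\circ T}(1)/q_T-\eta.$$
\end{theorem}

The proof, in Section \ref{app:any} of the Appendix, uses a tree recursion of the kind that relates percolation to capacity \citep{Lyons}. For half-normal thresholds, $F_2(x)=x-\pi x^3/12+O(x^5)$, so $F_2^{\circ T}(1)\sim\sqrt{6/(\pi T)}$. The distortion can then already be of order at least $\sqrt T$.

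For fixed $T$, we have $F_p^{\circ T}(1)\to1$ as $p\to\infty$. Combining the results so far gives the following summary.

\begin{corollary}
Take the supremum, over concave GLT models of trace length at most $T$, of the best achievable distortion.
\begin{enumerate}
\item For Triggering models on $G$, and for all live-edge models on $G$, it is $e^{\Theta(T)}$ as $T\to\infty$.
\item For arbitrary live-edge models, and for coverage functions, it lies between $1/q_T\ge1+T/2$ and $1+T$.
\end{enumerate}
\end{corollary}

At $T=1$, the bound $1/q_1=e/(e-1)$ is that of \citet{Devanur}. Theorem \ref{thm:lower} uses large in-degrees, but three parents per node suffice for linear growth. The next result is also proved in Section \ref{app:any}.

\begin{proposition}\label{prop:three}
For every $T\ge1$ there is a capped model on an acyclic graph of depth $T$, with in-degrees at most 3 and $n\le7^{T+1}$, for which every coverage function has distortion at least $T/20=\Omega(\log n)$.
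\end{proposition}

\section{Discussion}

Concavity gives the GLT model a submodular influence function, but it does not make the model close to a Triggering model. In the worst case, no live-edge model on the observed network predicts all spreads to within a fixed power of $n$, however it is fitted. With shortcuts, the loss is at most linear in the trace length. These results concern the value of the influence function and do not affect the greedy guarantee of \citet{KLZ}.

Several questions remain open. The constant $c$ in Theorem \ref{thm:same} is very small, and we do not know the best exponent in either $T$ or $n$. For coverage functions, a factor of two separates our bounds in terms of $T$. We also do not know whether the $\Omega(\log n)$ bound of Proposition \ref{prop:three} is optimal when the trace length is unrestricted.

\appendix
\section{Appendix}

\subsection{Section \ref{sec:frame} Proofs}\label{app:frame}

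\begin{proof}[Proof of Lemma \ref{lem:lineage}]
At step $t$, examine the edges $(u,v)$ with $u\in D_{t-1}$ in a fixed order, skipping those whose child is already active. Let $\lambda_v$ be one minus the weight examined so far into $v$. The edge activates $v$ with probability $\min(1,b_{u,v}/\lambda_v)$, in which case $u$ becomes the predecessor of $v$. This generates a trace of the capped model, and the rule does not involve $Z$.

Now fix $Z$, and call an active node \emph{clean} if its lineage avoids $Z$. We realize the same process using independent uniform variables $U_v$. Each node starts with the interval $[0,1]$. Examining $(u,v)$ removes a piece of length $\min(b_{u,v},\lambda_v)$ from the interval of $v$. The piece is taken from the left end if $u$ is clean and from the right end otherwise, and $v$ activates if it contains $U_v$. Given the history, the $U_v$ of inactive nodes are independent and uniform on their remaining intervals, so the process has the correct law.

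If $v\in D_t$ is clean and $t\ge1$, then $U_v$ is at most the weight into $v$ from the clean nodes of $A_{t-1}$. By induction, all clean nodes of $A_t$ are active by time $t$ in the diffusion on $G-Z$ with seeds $S\setminus Z$ and thresholds $U_v$. This proves \eqref{eq:lineage}.

For $S=Z\cup W$, a lineage contains exactly one seed, so it avoids $W$ or $Z$. Hence
$$g(Z\cup W)\le g_W(Z)+g_Z(W)\le g(Z)+g_Z(W).\qedhere$$
\end{proof}

\subsection{Section \ref{sec:same} Proofs}\label{app:same}

We compare the two models on two families of seed sets. The first forces many paths of $L$ to be live. The second detects the extra paths obtained by splicing them.

For the first family, let $S=S_1\times\dots\times S_m\subseteq V_0$ with independent coordinates, chosen as follows.
\begin{itemize}
\item With probability $1/7$, $S_\ell$ consists of all $M$ singletons, and we put $O_\ell=\mathcal Y$.
\item Otherwise $S_\ell$ consists of one uniformly chosen pair $e$, and we put $O_\ell=e\cup\{*\}$.
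\end{itemize}
The sinks reachable from $S$ in $G_m$ form the set $O=O_1\times\dots\times O_m\times[N]$. For a fixed subgraph $L$, define
$$\epsilon(L)=\E_S\frac{|R_L(S)\cap O|}{|O|}.$$

Let $\rho$ be the following law of $(x,y)\in\mathcal X\times\mathcal Y$. Draw $S_1$, draw $y$ uniformly from $O_1$, and draw $x$ uniformly among the elements of $S_1$ with a path to $y$ in the gadget. Subscripts $X$, $Y$, $X|Y$ and $Y|X$ denote marginal and conditional laws. The second family consists of single seeds $x\in V_0$ drawn from $\rho_X^{\otimes m}$.

Put $w(x)=3/2$ for singletons and $w(x)=3$ for pairs. For a law $\pi$ on $\mathcal X\times\mathcal Y$, let
$$J(\pi)=H_\pi(Y\mid X)-\E_\pi\log w(X),$$
where $H$ is Shannon entropy. The functional $J$ is concave and at least $-\log3$. We write $\|\cdot\|$ for total variation distance, and assume $M\ge3$.

\begin{lemma}\label{lem:gadget}
Fix a subgraph of the gadget, and call $(x,y)$ \emph{linked} if the subgraph has a path from $x$ to $y$. Let $\pi$ be a law on linked $(x,y)$, and put
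$$\delta=\|\pi-\pi_X\rho_{Y|X}\|+\|\pi-\pi_Y\rho_{X|Y}\|.$$
Then there is a law $\tilde\pi$ on linked $(x,y)$, with the same two marginals as $\pi$, such that
$$J(\tilde\pi)\ge1/40-25\sqrt{\delta+1/M}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: $\pi$ is close to $\rho$.} Let $\Pi$ be the Markov kernel on $\mathcal Y$ that applies $\rho_{X|Y}$ and then $\rho_{Y|X}$. It preserves $\rho_Y$, and $\|\pi_Y\Pi-\pi_Y\|\le\delta$. Given any $y$, the input is a pair with $\rho$-probability at least $4/5$, so $\Pi(y,*)\ge1/4$. Hence $\Pi$ contracts total variation by a factor $3/4$. It follows that $\|\pi_Y-\rho_Y\|\le4\delta$ and $\|\pi-\rho\|\le5\delta$.

\emph{Step 2: a local exchange.} For a pair $e=\{j,k\}$, define two laws by the following masses, in units of $1/28$:
$$\begin{array}{c|ccccccc}
&(e,j)&(e,k)&(e,*)&(\{j\},j)&(\{k\},k)&(\{j\},*)&(\{k\},*)\\\hline
\mu_e&8&8&8&2&2&0&0\\
\tilde\mu_e&9&9&6&1&1&1&1
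\end{array}$$
They have the same marginals, and
$$J(\tilde\mu_e)=\tfrac17\log\tfrac43+\tfrac67\bigl(\tfrac34\log\tfrac83+\tfrac14\log4-\log3\bigr)=0.0270\ldots>1/40 .$$
The average $\mu=\avg_e\mu_e$ satisfies $\|\mu-\rho\|=1/(7(M+1))$. Thus $\|\pi-\mu\|\le\delta':=5\delta+1/M$.

\emph{Step 3: the exchange applies to most of $\pi$.} For $z$ in the support of $\mu$, let $d(z)=(1-\pi(z)/\mu(z))_+$. Let $d_e$ be the maximum of $d$ on the support of $\mu_e$. The nonzero masses of $\mu_e$ are at least $1/14$, so
$$\avg_ed_e\le14\sum_z\mu(z)d(z)\le14\delta'.$$
Let $I$ be the set of $j$ for which the edge $j\to*$ is absent, and let $f=|I|/M$. At least a fraction $f^2-1/M$ of all pairs lie inside $I$, and these have $\pi(e,*)=0$. Therefore $\frac27(f^2-1/M)\le\delta'$, which gives $f^2\le4.5\,\delta'$.

Set $\theta_e=1-d_e$ if $e\cap I=\emptyset$, and $\theta_e=0$ otherwise. Then $\avg_e\theta_e\mu_e\le\pi$ pointwise, and
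$$\beta:=1-\avg_e\theta_e\le\min(1,14\delta')+2f\le8\sqrt{\delta'}.$$
If $\theta_e>0$, the support of $\mu_e$ is linked and both edges from the elements of $e$ to $*$ are present. Hence the support of $\tilde\mu_e$ is linked. Take
$$\tilde\pi=\pi+\avg_e\theta_e(\tilde\mu_e-\mu_e).$$
By concavity, $J(\tilde\pi)\ge(1-\beta)/40-\beta\log3\ge1/40-9\sqrt{\delta'}$, which implies the claim.
\end{proof}

The next lemma sums this gain over the layers. Splitting the cost of a conditioning among coordinates by relative entropy is familiar from parallel repetition \citep{Raz}.

\begin{lemma}\label{lem:global}
There are absolute constants $M$ and $C_0\ge1$ such that, for every $m$ and every subgraph $L$ of $G_m$,
$$\E_{x\sim\rho_X^{\otimes m}}\,\psi_L(x)\ge e^{m/100}\epsilon(L)^{C_0},\qquad\text{where}\quad\psi_L(x)=\frac{|R_L(\{x\})|}{N\prod_{\ell=1}^m w(x_\ell)}.$$
\end{lemma}

\begin{proof}
Write $\epsilon=\epsilon(L)$, and assume $\epsilon>0$.

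\emph{Step 1: a law on live connections.} Draw $S$ and a uniform sink $y=(y_1,\dots,y_{m+1})\in O$, and condition on $y\in R_L(S)$. Let $x\in S$ be a seed that reaches $y$, chosen by a fixed rule. Let $Q$ be the law of $(x,y)$, and let $Q_0=\rho^{\otimes m}\otimes\operatorname{Unif}[N]$.

Let $\nu$ count the coordinates in which $x_\ell$ is a singleton and $y_\ell=*$. The point $x$ determines $S$, and $(S,y)$ determines $x$ outside these $\nu$ coordinates. Hence $Q\le\epsilon^{-1}M^\nu Q_0$. Moreover, $\nu$ is a function of $(S,y)$, and before conditioning it is binomial with success probability below $1/M$. By Jensen's inequality,
$$\E_Q\,\nu\log M\le2\log\E_QM^{\nu/2}\le2\log\bigl[\epsilon^{-1}(1+M^{-1/2})^m\bigr].$$
Consequently,
$$\KL(Q\|Q_0)\le\Lambda:=3\log(1/\epsilon)+2m/\sqrt M .$$

\emph{Step 2: the laws inside the gadgets.} Any path from $x$ to $y$ visits all the nodes $z_\ell=(y_{\le\ell},x_{>\ell})$. It passes from $z_{\ell-1}$ to $z_\ell$ inside the gadget with context $\kappa_\ell=(y_{<\ell},x_{>\ell})$. Thus the conditional law $\pi^{\kappa_\ell}$ of $(x_\ell,y_\ell)$ given $\kappa_\ell$ is supported on linked elements of that gadget. Let $\delta_\ell$ be its value of $\delta$ in Lemma \ref{lem:gadget}.

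Apply the chain rule to $\KL(Q\|Q_0)$ in the order $x,y_1,\dots,y_{m+1}$. In the term for $y_\ell$, convexity lets us drop the conditioning on $x_{<\ell}$. This gives
$$\sum_{\ell=1}^m\E_Q\KL\bigl(\pi^{\kappa_\ell}\,\big\|\,\pi^{\kappa_\ell}_X\rho_{Y|X}\bigr)\le\Lambda .$$
The order $y,x_m,\dots,x_1$, with the conditioning on $y_{>\ell}$ dropped, gives the same bound with $\pi_Y^{\kappa_\ell}\rho_{X|Y}$ as the second argument. Pinsker's inequality then yields $\sum_\ell\E_Q\delta_\ell^2\le2\Lambda$. The chain rule also gives $H_Q(y_{m+1}\mid z_m)\ge\log N-\Lambda$.

\emph{Step 3: splicing.} Define a Markov chain that starts at $\tilde x\sim Q_X$ and crosses the gadget with context $\kappa$ according to $\tilde\pi^\kappa_{Y|X}$. Since $\tilde\pi^\kappa$ and $\pi^\kappa$ have the same marginals, its position after $\ell$ gadgets has the law of $z_\ell$, by induction. In a final step, it moves to a sink according to $Q(y_{m+1}\mid z_m)$. The endpoint $\tilde y$ lies in $R_L(\{\tilde x\})$. By the Markov property,
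$$\E_Q\log|R_L(\{x\})|\ge H(\tilde y\mid\tilde x)\ge\sum_{\ell=1}^m\E_QH_{\tilde\pi^{\kappa_\ell}}(Y\mid X)+\log N-\Lambda .$$
Combining this with the variational inequality $\log\E_{Q_0}\psi_L\ge\E_Q\log\psi_L-\Lambda$, we get
$$\log\E_{Q_0}\psi_L\ge\sum_{\ell=1}^m\E_QJ(\tilde\pi^{\kappa_\ell})-2\Lambda .$$
Choose an absolute constant $C_1>0$ with $25\sqrt\delta\le1/200+C_1\delta^2$ for all $\delta\ge0$. By Lemma \ref{lem:gadget},
$$\log\E_{Q_0}\psi_L\ge m\bigl(1/50-25/\sqrt M\bigr)-(2C_1+2)\Lambda .$$
The claim follows with $C_0=6C_1+6$ and any $M$ satisfying $(29+4C_1)/\sqrt M\le1/100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:same}]
Take $G=G_m$ with $m=\lfloor(T-1)/2\rfloor$ and $M$ from Lemma \ref{lem:global}. Let $a=1/(500C_0)$, and define $\zeta$ by $(1-\zeta)^3=e^{-a}$. Suppose a live-edge model $L$ on $G$ has distortion $K\le e^{am}$. Since $\tau(V)=\sigma(V)$, the scaling factor $\alpha$ lies in $[1/K,1]$, so $\sigma/K\le\tau\le K\sigma$.

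Consider $S$ from the first family. Every non-seed node reachable from $S$ in $G$ has reachable parents of total weight exactly one: either one parent of weight 1 or two of weight $1/2$ can be selected. By \eqref{eq:near}, its activation probability is at least $1-\zeta$ times the average activation probability of these parents. Induction on depth gives
$$\sigma(S)\ge(1-\zeta)^{2m+1}|O|\ge e^{-am}|O|.$$
Each layer $V_\ell$ contains at most $|O|/N$ nodes reachable from $S$. Therefore, for large $m$,
$$\E\,\epsilon(L)\ge e^{-am}/K-(m+1)4^{-m}\ge e^{-3am}.$$

Now consider a single seed $x\in V_0$. It can reach at most one input of each gadget, namely the input $x_\ell$ at level $\ell$. As $F(1/2)\le1/2$, this input activates at most $w(x_\ell)$ outputs in expectation. Hence
$$\sigma(\{x\})\le(m+1+N)\prod_\ell w(x_\ell)\le2N\prod_\ell w(x_\ell),$$
and so $\E_L\psi_L(x)\le2K$.

Lemma \ref{lem:global} and Jensen's inequality now give $2e^{am}\ge e^{m/100-3aC_0m}$. This is false for large $m$, because $a+3aC_0\le4/500$. Thus $K>e^{am}$. Since $T\le2m+2$ and $n=e^{O(m)}$, the theorem follows.
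\end{proof}

\subsection{Section \ref{sec:any} Proofs}\label{app:any}

Both proofs use a complete tree of height $T$, with edges directed toward the root and all weights equal to $1/r$. Leaves have height 0. We replace the root by $N$ copies with the same parents, and let $n_0$ be the number of other nodes. For a set $S$ of leaves, let $g(S)$ be the activation probability of one root copy. Then
$$Ng(S)\le\sigma(S)\le\gamma Ng(S),\qquad\gamma=1+\frac{n_0}{NF(1/r)^T}.$$
Given a coverage function of distortion $K$, restrict it to the leaves and rescale it. This yields a coverage function $\tau$, with measure $\omega$, such that $g/(\gamma K)\le\tau\le g$. For any random leaf set $S$, therefore,
\begin{equation}\label{eq:ratio}
\gamma K\ge\E g(S)/\E\tau(S).
\end{equation}

For a node $v$ of height $j$, let $\Omega_v$ be the family of sets $\Theta$ that contain a leaf of the subtree of $v$. Seeding all these leaves activates a root copy with probability at most $F(1/r)^{T-j}$. Since $\tau\le g$,
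\begin{equation}\label{eq:cap}
\omega(\Omega_v)\le r^{j-T}.
\end{equation}

In both proofs we retain a random set of tree edges and let $S$ be the set of leaves joined to the root. Let $h_v(\Theta)$ be the probability that retained edges join $v$ to a leaf of its subtree that belongs to $\Theta$. Then $h_v$ vanishes outside $\Omega_v$, and $\E\tau(S)=\int h_{\mathrm{root}}\,d\omega$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For an integer $r\ge2$, give each non-leaf node $r^2$ parents, and retain edges independently with probability $1/r$.

Let $s_j$ be the activation probability of a node of height $j$, given that its path to the root is retained. Then $s_0=1$ and $s_{j+1}=\E F(X/r)$, where $X\sim\operatorname{Bin}(r^2,s_j/r)$. The variable $X/r$ has mean $s_j$ and variance at most $1/r$. Since $F$ is 1-Lipschitz, $\E g(S)=s_T\to F^{\circ T}(1)$ as $r\to\infty$.

Next put $\lambda=-\log(1-1/r)$. Since $1-h/r\ge e^{-\lambda h}$ on $[0,1]$,
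$$h_v=1-\prod_{u\in P(v)}(1-h_u/r)\le1-\exp\Bigl(-\lambda\sum_{u\in P(v)}h_u\Bigr).$$
Let $x_0=1$ and $x_{j+1}=1-e^{-\lambda rx_j}$. We claim that $\int h_v\,d\omega\le r^{j-T}x_j$ at height $j$. For leaves, this is \eqref{eq:cap}. At height $j+1$, put $t=\omega(\Omega_v)$, which we may assume positive. Jensen's inequality on $\Omega_v$ and the induction hypothesis give
$$\int h_v\,d\omega\le t\bigl[1-\exp(-\lambda r^{j+2-T}x_j/t)\bigr].$$
The right side is increasing in $t$, and $t\le r^{j+1-T}$ by \eqref{eq:cap}. This proves the claim.

Thus $\E\tau(S)\le x_T$. As $r\to\infty$, we have $\lambda r\to1$ and $x_T\to q_T$. Choose $r$ large and then $N$ large in \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Take $F(x)=\min(x,1)$, $r=2$, three parents per non-leaf node, and $N=6^{T+1}$. Then $n\le7^{T+1}$ and $\gamma\le5/4$. At each non-leaf node, independently retain a uniformly chosen pair of incoming edges. The resulting seed set always has $g(S)=1$.

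With $s=\sum_{u\in P(v)}h_u$, inclusion--exclusion gives
$$h_v=\tfrac23s-\tfrac16\Bigl(s^2-\sum_{u\in P(v)}h_u^2\Bigr).$$
In particular $h_v\le\frac23s$, so $\frac38h_v^2\le\frac16s^2$. Adding the two relations, we obtain
\begin{equation}\label{eq:three}
h_v+\tfrac38h_v^2\le\tfrac23\sum_{u\in P(v)}\bigl(h_u+\tfrac14h_u^2\bigr).
\end{equation}

For $k=1,2$, let $m_{k,j}$ be the average of $2^{T-j}\int h_v^k\,d\omega$ over the nodes of height $j$. Put $z_j=m_{1,j}+\frac38m_{2,j}$. By \eqref{eq:cap} and the Cauchy--Schwarz inequality, $m_{2,j}\ge m_{1,j}^2\ge(8z_j/11)^2$. Integrating and averaging \eqref{eq:three} then gives
$$z_{j+1}\le z_j-m_{2,j}/8\le z_j-z_j^2/16 .$$
Hence $1/z_{j+1}\ge1/z_j+1/16$, and $\E\tau(S)\le z_T\le16/T$. By \eqref{eq:ratio}, $K\ge T/20$.
\end{proof}

\end{document}
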